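# A Short Proof of the Convergence Bounds for Sparse Online-to-Batch Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2014) obtain sparse solutions in Stochastic Composite Optimization (SCO) by finishing a stochastic method with one proximal step. Their main result is that the $O(1/T)$ rate survives this step when the loss is smooth and strongly convex and the stochastic (sub)gradients are bounded. It is stated as four theorems, for two algorithms, in expectation and with high probability. We give a short, self-contained proof from one deterministic inequality and one elementary inequality for the hyperbolic cosine. The latter controls the gradient noise, the SGD iterates and their suffix average alike. The constants are explicit, and no $\log\log T$ or $\log d$ factor arises. The high probability theorem for a black-box first stage needs a tail bound on that stage, and we show that an expectation bound is not enough. We prove the theorem under the tail hypothesis, and we prove the hypothesis for suffix-averaged SGD, the first stage used by Zhang et al.

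## Introduction

Regularized learning from a stream of examples leads to the SCO problem

$$\min_{w\in\mathcal W}\ \phi(w)=F(w)+\Psi(w),\qquad F(w)=\mathbb E_z f(w,z),$$

with a smooth, strongly convex loss $f$ and a convex regularizer $\Psi$ such as the $\ell_1$ norm. Stochastic gradient descent (SGD) with suitable averaging reaches error $O(1/T)$ from $T$ examples, but its output is usually dense. Zhang et al. (2014) therefore append a *sparse online-to-batch conversion*, which is a proximal step of constant length along an average of many stochastic gradients. Their Theorems 1–4 bound the error after this step.

An analysis of the scheme has to control three random quantities:

- the noise in the averaged gradient;
- the distance from the SGD iterates to the optimum;
- the error of the first stage, when that stage is suffix averaging.

In the literature, these are handled respectively by a vector martingale inequality, a recursion for moment generating functions, and a Freedman-type inequality.

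We observe that, after rescaling, all three are governed by the recursion

$$Y'\le Y+2Z+c^2,\qquad |Z|\le c\sqrt Y,\qquad \mathbb E[Z\mid Y]\le 0. \tag{1}$$

This is how the squared length of a walk evolves when its steps have length at most $c$ and it has no outward drift. Such a step multiplies $\mathbb E\cosh(s\sqrt Y)$ by at most $\cosh(sc)$, by convexity and the addition formula. This one fact replaces the three tools, and it yields the expectation and tail bounds together. No concentration inequality or convergence theorem is imported.

The simplification lies in the probabilistic analysis behind Theorems 2–4. Theorem 1 by itself needs only the standard estimate for an inexact proximal step and a variance computation, and we claim no novelty for that argument.

## Related Work

We review the closest analyses and the origins of the ideas we use.

### Stochastic Composite Optimization

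Both algorithms studied here are due to Zhang et al. (2014); see also the journal version (Zhang et al. 2017). We have not had access to the proofs accompanying those papers. We therefore compare with the shortest argument we can assemble from the literature, described below.

Our Lemma 1 is a form of the usual estimate for a proximal step with a noisy gradient (Lan 2012; Ghadimi, Lan, and Zhang 2016). Treating gradients taken at other points as an inexact oracle follows Devolder, Glineur, and Nesterov (2014).

### Stochastic Optimization

Rakhlin, Shamir, and Sridharan (2012) bound the distance of SGD to the optimum and the error of suffix averaging. Their tail bounds combine Freedman's inequality with peeling, and carry the $\log\log T$ factor that also appears in Zhang et al. (2014).

The closest work to ours is by Harvey et al. (2019), who remove this factor. They analyze recursions $X_{t+1}\le a_tX_t+b_t\zeta_t\sqrt{X_t}+c_t$ with $a_t<1$ and bounded centered noise $\zeta_t$. Their proof is an induction on the moment generating function over a restricted parameter range, in which the contraction absorbs the noise. For suffix averaging, they feed the result into a Freedman-type inequality. Their results, a vector martingale inequality and a proximal estimate give the shortest earlier route we know to the four theorems. That route also removes the extra logarithms, so our contribution is the proof rather than the rates.

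Our Lemma 3 needs no contraction and holds for every value of the parameter. The accumulated error can therefore be placed inside the potential, and the Freedman step disappears. The vector martingale bound is a special case of the same lemma.

Other simplified tail analyses treat different step sizes (Harvey, Liaw, and Randhawa 2019), smooth unconstrained objectives (Chen, Feng, and Wang 2025), or batched updates (Zhu, Heath, and Mitra 2026).

### Concentration of Vector Processes

We take the potential $\cosh(s\|\cdot\|)$ from Pinelis (1994), who applies it to martingales through a differential inequality; see Luo (2019) for the Hilbert space case. We use the chord argument of Hoeffding (1963) in its place. The drift condition in (1) is the one in the approachability theorem of Blackwell (1956), with a point as the target. The functional $N$ in the appendix is the squared sub-Gaussian norm (Buldygin and Kozachenko 1980) of $\sqrt Y$ multiplied by an independent random sign.

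## Preliminary and Notation

Let $\mathcal W\subset\mathbb R^d$ be nonempty, closed and convex, let $\Psi:\mathbb R^d\to\mathbb R$ be convex, and let $z_1,\dots,z_T$ be i.i.d. examples. Norms are Euclidean. We use the assumptions of Zhang et al. (2014).

**(A1)** There are $\lambda,L,G>0$ such that, for all $z$ and all $w,w'\in\mathcal W$, we have $\|\nabla f(w,z)\|\le G$ and

$$\frac\lambda2\|w'-w\|^2\le f(w',z)-f(w,z)-\langle\nabla f(w,z),w'-w\rangle\le\frac L2\|w'-w\|^2 .$$

The same inequalities then hold for $F$, with $\nabla F(w)=\mathbb E_z\nabla f(w,z)$. They force $\mathcal W$ to have diameter at most $2G/\lambda$, so no integrability questions arise. Let $w_*$ minimize $\phi$ over $\mathcal W$, and write $\Delta(w)=\phi(w)-\phi(w_*)$.

By SGD we mean the iteration that starts at any $w_1\in\mathcal W$ and sets

$$w_{t+1}=\Pi_{\mathcal W}\Big(w_t-\frac{g_t}{\lambda t}\Big),\qquad g_t=\nabla f(w_t,z_t)+\psi_t. \tag{2}$$

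Here $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$, and $\psi_t\in\partial\Psi(w_t)$ is chosen before $z_t$ is drawn.

**(A2)** When SGD is run, $\|g_t\|\le G$ for all $t$.

Zhang et al. impose this bound without defining $g_t$. If it is meant for the subgradient $\nabla F(w_t)+\psi_t$, then (A2) holds with $3G$ and only the constants change.

Finally, fix $\alpha\in(0,1)$ such that $m=(1-\alpha)T$ and $n=\alpha T$ are integers.

## The Conversion Scheme and Its Convergence Bounds

Both algorithms choose points $y_{m+1},\dots,y_T\in\mathcal W$, each $y_t$ before $z_t$ is drawn, and return

$$\widetilde w=\operatorname*{argmin}_{w\in\mathcal W}\ \langle\hat g,w\rangle+\frac L2\|w-y_T\|^2+\Psi(w),\qquad \hat g=\frac1n\sum_{t=m+1}^T\nabla f(y_t,z_t). \tag{3}$$

They differ only in the choice of the $y_t$. Our theorems are numbered as in Zhang et al. (2014), and the appendix contains the complete proofs.

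### Conversion after an Existing SCO Method

> **Algorithm 1.** Run a method $\mathcal A$ on $z_1,\dots,z_m$ to obtain $\bar w\in\mathcal W$. Return (3) with every $y_t=\bar w$.

**Theorem 1.** *Under (A1), Algorithm 1 satisfies*

$$\mathbb E\Delta(\widetilde w)\le\mathbb E\Delta(\bar w)+\frac{G^2}{2\alpha LT}.$$

If $\mathcal A$ has the optimal expected error $O(G^2/(\lambda m))$, this is the original bound $O\big(\frac{G^2}{(1-\alpha)\lambda T}+\frac{G^2}{\alpha LT}\big)$. The next theorem is its high probability counterpart.

**Theorem 2.** *Assume (A1), let $\delta\in(0,1/2)$, and run Algorithm 1.*

*(a) If $\Delta(\bar w)\le\varepsilon$ with probability at least $1-\delta$, then with probability at least $1-2\delta$,*

$$\Delta(\widetilde w)\le\varepsilon+\frac{4G^2\log(2/\delta)}{\alpha LT}.$$

*(b) Let $\mathcal A$ be SGD satisfying (A2), with $\bar w$ the average of the last $\beta m$ of the points $w_1,\dots,w_m$, where $\beta\in(0,1)$ and $\beta m$ is an integer. Then with probability at least $1-2\delta$,*

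$$\Delta(\widetilde w)\le 4\log\frac1\delta\left(\frac{G^2}{\beta(1-\beta)(1-\alpha)\lambda T}+\frac{G^2}{\alpha LT}\right).$$

For $\delta<1/e$ and $T\ge4$, the original bound reads

$$O\left(\frac{G^2\log(\log(m)/\delta)}{\lambda m}+\frac{G^2\log^2(2/\delta)}{\alpha T}\right). \tag{4}$$

We take the factor $1/L$ of the second term to be absorbed in the $O(\cdot)$, since otherwise that term does not scale with $\phi$. Part (a) gives (4) for every $\mathcal A$ that attains the first term with probability $1-\delta$. Part (b), for fixed $\beta$, gives (4) outright for the first stage that Zhang et al. use.

**Remark.** As printed, the original Theorem 2 assumes only an expectation bound on $\mathcal A$. Read literally it is false, so the hypothesis in (a) is a necessary correction.

Take $\mathcal W=[-1,1]$, $f(w,z)=w^2/2$, $\Psi=0$, $\lambda=G=1$, $L=2$ and $\alpha=1/2$. Let $\mathcal A$ return $1$ with probability $1/m$ and $0$ otherwise, so that $\mathbb E\Delta(\bar w)=1/(2m)$. Then $\widetilde w=\bar w/2$, and $\Delta(\widetilde w)=1/8$ with probability $1/m$. For $\delta=1/(4m)$ this probability exceeds $2\delta$, while (4) tends to zero as $T\to\infty$.

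### Conversion at the Last Solution

> **Algorithm 2.** Run SGD (2) on $z_1,\dots,z_T$. Return (3) with $y_t=w_t$.

**Theorem 3.** *Under (A1) and (A2), Algorithm 2 satisfies*

$$\mathbb E\Delta(\widetilde w)\le B:=\frac{14LG^2}{(1-\alpha)\lambda^2T}+\frac{6G^2}{\alpha LT}.$$

This is the original bound with explicit constants. The original has a further term $LG^2/(\lambda^2T)$, which the first term of $B$ dominates. The same quantity $B$ governs the tail.

**Theorem 4.** *Under (A1) and (A2), for every $\delta\in(0,1/2)$, Algorithm 2 satisfies*

$$\Delta(\widetilde w)\le 2B\log(1/\delta)$$

*with probability at least $1-2\delta$.*

The original theorem, stated for $T\ge4$, multiplies the first term of $B$ by $\log(\log(T)/\delta)$ and the second by $\log((d+1)/\delta)$. Both factors exceed $\log(1/\delta)$, so Theorem 4 implies it.

## Conclusions

For smooth, strongly convex losses with bounded stochastic subgradients, the convergence bounds for sparse online-to-batch conversion follow from one proximal estimate and the recursion (1). The gradient noise, the rescaled SGD iterates and the potential for suffix averaging all obey this recursion, so they need only one concentration argument. We leave open the question, raised by Zhang et al., of whether the factor $\lambda^{-2}$ for Algorithm 2 can be improved.

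## Appendix

### The Conversion Step

Write $\bar y=\frac1n\sum_{t>m}y_t$ and $e=\hat g-\frac1n\sum_{t>m}\nabla F(y_t)$, where the sums run up to $T$.

**Lemma 1.** *Under (A1), for every $u\in\mathcal W$,*

$$\phi(\widetilde w)\le\phi(u)+\frac L{2n}\sum_{t>m}\|y_t-u\|^2+\frac1{2L}\big\|e+L(\bar y-y_T)\big\|^2 .$$

*Proof.* Let $v=\widetilde w-u$. The optimality condition for (3) gives

$$\Psi(\widetilde w)-\Psi(u)\le-\langle\hat g+L(\widetilde w-y_T),v\rangle .$$

Smoothness and convexity of $F$ at $y_t$ give

$$\begin{aligned}F(\widetilde w)-F(u)&\le\langle\nabla F(y_t),v\rangle+\tfrac L2\|\widetilde w-y_t\|^2\\&=\langle\nabla F(y_t)+L(\widetilde w-y_t),v\rangle-\tfrac L2\|v\|^2+\tfrac L2\|y_t-u\|^2 .\end{aligned}$$

Average over $t$ and add the first inequality. With $q=e+L(\bar y-y_T)$, the terms containing $v$ sum to $-\langle q,v\rangle-\frac L2\|v\|^2\le\|q\|^2/(2L)$. ∎

**Proof of Theorem 1.** With $u=y_t=\bar w$, Lemma 1 reads

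$$\Delta(\widetilde w)\le\Delta(\bar w)+\frac{\|e\|^2}{2L}. \tag{5}$$

Given $\bar w$, the vector $e$ is an average of $n$ independent centered vectors, each with second moment at most $G^2$. Hence $\mathbb E\|e\|^2\le G^2/n$. ∎

### One Step of a Walk

The function $h(y)=\cosh\sqrt y=\sum_{k\ge0}y^k/(2k)!$ is increasing and convex on $[0,\infty)$. For a bounded random variable $Y\ge0$, let $N(Y)$ be the least $b\ge0$ such that

$$\mathbb E\cosh(s\sqrt Y)\le \exp(s^2b/2)\quad\text{for all }s>0.$$

It is finite because $\cosh x\le\exp(x^2/2)$.

**Lemma 2.** *$N$ is monotone, positively homogeneous and subadditive. If $N(Y)\le b$ with $b>0$, then $\mathbb EY\le b$ and $\Pr\big(Y>2b\log(1/\delta)\big)\le2\delta$ for all $\delta\in(0,1)$.*

*Proof.* Monotonicity and homogeneity are immediate. The set $\{Y:N(Y)\le1\}$ is convex because $h$ is, and together with homogeneity this gives subadditivity.

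For the last two claims, scale so that $b=1$. Letting $s\to0$ in $1+s^2\mathbb EY/2\le\exp(s^2/2)$ gives $\mathbb EY\le1$. Markov's inequality gives

$$\Pr(Y>s^2)\le\frac{\exp(s^2/2)}{\cosh(s^2)}\le2\exp(-s^2/2).$$

Take $s^2=2\log(1/\delta)$. ∎

**Lemma 3.** *If bounded random variables $Y,Y'\ge0$ and $Z$ satisfy (1) for a constant $c>0$, then $N(Y')\le N(Y)+c^2$.*

*Proof.* Put $R=\sqrt Y$ and write $Z=\theta cR$, with $\theta=0$ when $R=0$. Then $|\theta|\le1$, $\mathbb E[\theta\mid Y]\le0$, and

$$Y'\le\frac{1+\theta}2(R+c)^2+\frac{1-\theta}2(R-c)^2 .$$

Since $h$ is increasing and convex,

$$\begin{aligned}\cosh(s\sqrt{Y'})&\le\frac{1+\theta}2\cosh(sR+sc)+\frac{1-\theta}2\cosh(sR-sc)\\&=\cosh(sR)\cosh(sc)+\theta\sinh(sR)\sinh(sc).\end{aligned}$$

The last term has nonpositive mean, and $\cosh(sc)\le\exp(s^2c^2/2)$. ∎

Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $z_t$. Suppose that $x$ is determined before that draw, that $\|\xi\|\le c$, and that $\mathbb E_t\langle x,\xi\rangle\le0$. Then Lemma 3 with $Z=\langle x,\xi\rangle$ gives

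$$N(\|x+\xi\|^2)\le N(\|x\|^2)+c^2. \tag{6}$$

### The Noise and the Iterates

The vector $ne$ is the sum of the $n$ steps $\nabla f(y_t,z_t)-\nabla F(y_t)$. Each has conditional mean zero and norm at most $2G$. Applying (6) $n$ times and dividing by $n^2$ gives

$$N(\|e\|^2)\le\frac{4G^2}{n}. \tag{7}$$

For SGD, put $d_t=w_t-w_*$ and $\gamma_t=\mathbb E_tg_t=\nabla F(w_t)+\psi_t$. Strong convexity, used first at $w_t$ and then at the minimizer $w_*$, gives

$$\langle\gamma_t,d_t\rangle\ge\Delta(w_t)+\frac\lambda2\|d_t\|^2\ge\lambda\|d_t\|^2. \tag{8}$$

In particular $\lambda\|d_t\|\le G$, by (A2). Projection does not increase the distance to $w_*$, so

$$\|\lambda t\,d_{t+1}\|\le\big\|\lambda(t-1)d_t+(\lambda d_t-g_t)\big\| .$$

Thus (6) applies with $x=\lambda(t-1)d_t$, $\xi=\lambda d_t-g_t$ and $c=2G$, the drift condition being (8). Since $x=0$ at $t=1$, induction gives $N(\|\lambda t\,d_{t+1}\|^2)\le4G^2t$. That is,

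$$N(\|d_{t+1}\|^2)\le\frac{4G^2}{\lambda^2t}\qquad(t\ge1). \tag{9}$$

### Proofs of Theorems 2–4

**Proof of Theorem 2.** (a) By (7) and Lemma 2, $\|e\|^2\le8G^2\log(2/\delta)/n$ with probability at least $1-\delta$. Combine this with (5) and a union bound.

(b) Let $j=(1-\beta)m$, and for $j\le t\le m$ put

$$Y_t=\lambda t\|d_{t+1}\|^2+2\sum_{i=j+1}^t\Delta(w_i).$$

By (2), $\lambda t\|d_{t+1}\|^2\le\lambda t\|d_t\|^2-2\langle g_t,d_t\rangle+G^2/(\lambda t)$. By (8), $2\Delta(w_t)\le2\langle\gamma_t,d_t\rangle-\lambda\|d_t\|^2$. Adding these gives, for $t>j$,

$$Y_t\le Y_{t-1}+2\langle\gamma_t-g_t,d_t\rangle+\frac{G^2}{\lambda t}.$$

The inner product has conditional mean zero and absolute value at most $2G\|d_t\|$, while $Y_{t-1}\ge\lambda j\|d_t\|^2$. So (1) holds with $c^2=4G^2/(\lambda j)$.

By (9), $N(Y_j)\le jc^2$, and Lemma 3 gives $N(Y_m)\le mc^2$. Convexity gives $\Delta(\bar w)\le Y_m/(2\beta m)$. Hence, by (5), (7) and subadditivity,

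$$N(\Delta(\widetilde w))\le\frac{2G^2}{\beta(1-\beta)\lambda m}+\frac{2G^2}{Ln}.$$

Lemma 2 completes the proof. ∎

**Proof of Theorems 3 and 4.** Let $D=\frac1n\sum_{t>m}\|d_t\|^2$, so that $\|\bar y-w_*\|^2\le D$. Then

$$\|e+L(\bar y-w_T)\|^2\le3\big(\|e\|^2+L^2D+L^2\|d_T\|^2\big),$$

and Lemma 1 with $u=w_*$ gives

$$\Delta(\widetilde w)\le2LD+\frac{3L}2\|d_T\|^2+\frac3{2L}\|e\|^2 .$$

By (9), $N(\|d_t\|^2)\le4G^2/(\lambda^2m)$ for every $t>m$. Subadditivity and (7) now give

$$N(\Delta(\widetilde w))\le\frac{14LG^2}{\lambda^2m}+\frac{6G^2}{Ln}=B.$$

Both theorems follow from Lemma 2. ∎
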